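\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[linesnumbered,ruled]{algorithm2e}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\def\trans{^{\rm T}}
\def\wh{\widehat}
\def\wt{\widetilde}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Matrix Completion with Calibration under Arbitrary Nonignorable Missingness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the chance of observing an entry depends on its realized value in an unrestricted way, a noisy low-rank matrix cannot be identified from its observed entries. We show that calibration removes this obstacle. Suppose that the $n$ rows fall into $q$ groups of size $m$, and that each group's total is known in each of the $D$ columns. Cells are independent and have response probabilities of order $p$, but every cell may have its own unknown selection function. For bounded data with a mean matrix of rank $r$, and $pm\ge\log(n+D)$, we prove that the minimax mean squared error has order $\min\{1,rm/(pD)+rm/q\}$. Two convex programs attain this rate, with no condition on singular values or incoherence. If the rows are sampled independently within groups, the minimax rate for fixed rank improves to $\min\{1,m/(pD)+1/q\}$. For a square matrix with fixed $p$, any growing number of totals per column is then sufficient. Both upper bounds extend to mixed exponential families of fixed rank, up to logarithmic factors. The noise in the totals is what identifies the matrix: with noiseless totals, consistent estimation is impossible.
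\end{abstract}

\section{Introduction}
Rating platforms and surveys produce large tables in which most cells are empty. The respondents usually decide which cells to fill, and their decision depends on the answer. For instance, people are more likely to rate an item that they enjoyed \cite{MZ}. Such missingness is called nonignorable, and the bias it causes does not shrink as the table grows.

Matrix completion (MC) estimates the mean of such a table under a low-rank assumption. When the observation pattern is independent of the noise, the optimal error for an $n\times D$ matrix of rank $r$, observed at rate $p$, is $r(n+D)/(pnD)$ up to logarithmic factors \cite{KLT,NW,Klopp}. Mixed data from exponential families are treated in \cite{AK}.

Two lines of work relax the assumptions on the pattern. In the first, the pattern may depend on the mean matrix or on latent factors, while the observed entries remain unbiased \cite{MC,BC,ADSS,CNXZ}. In the second, it may depend on the realized value, but through a parametric, common or separable selection function \cite{SBJ,JMJ,LWWC}. Without further information some restriction is necessary, because different mean matrices can generate exactly the same observed data.

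Calibration \cite{DS} supplies further information in the form of known population totals. Its established uses for nonignorable nonresponse posit a selection model, whose parameters are then determined from totals or margins \cite{HIRR,KC,SR}. Wang, Zhang, Mao and Wang \cite{WZMW} brought calibration into MC. They use noiseless totals of the features, treat the missingness as ignorable, and report an improvement by a constant factor. Their work raises the question of whether calibration can make an otherwise impossible completion problem solvable.

We show that it can, with no selection model. As a toy example, consider a like-dislike matrix for which an audit reports the number of likes of every movie in every region, nonraters included. If a user tends to rate the movies she likes, then her region's total is slightly higher than expected on the movies she rated, because she is counted in that total. The excess equals her selection bias, and it can be subtracted. Low rank lets us both estimate the expected totals and pool this weak signal across movies.

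Our contributions are as follows. (i) We determine the minimax rate for a fixed population, up to constants, and attain it by convex programming. (ii) For rows sampled independently within groups, we obtain a faster rate, which is sharp for every fixed rank. (iii) We show that noiseless totals cannot replace realized ones. We know of no earlier consistency result for noisy MC in which every cell has its own unrestricted dependence on the realized value.

Several ingredients have precedents elsewhere. Relating totals to the composition of groups is the idea of ecological regression \cite{Goodman}. The correlation between one record and an aggregate containing it drives tracing attacks in privacy \cite{Homer,DSSUV}. Deleting the diagonal of a projection is the device of jackknife instrumental variables \cite{AIK}, and our second algorithm predicts one group from others in the manner of synthetic controls \cite{ADH}.

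\textit{Notations}. We write $\norm{\cdot}$ for the Euclidean or operator norm, and $\norm{\cdot}_F$, $\norm{\cdot}_\star$, $\norm{\cdot}_\infty$ for the Frobenius, nuclear and entrywise maximum norms. The entrywise product is $\circ$, and $\avg$ is an arithmetic mean. Rows of matrices are regarded as column vectors. Throughout, $n,D\ge2$ and $N=n+D$.

\section{Model and Algorithm}
Let $Y=(y_{ij})\in\Rb^{n\times D}$ be the complete table, with features and responses placed side by side. Our target is $M_\star=(\mu_{ij})=\E Y$, and the noise is $\epsilon=Y-M_\star$. Let $R=(R_{ij})$ be the matrix of response indicators. We observe
\[
R,\qquad R\circ Y,\qquad B=AY,
\]
where $A\in\Rb^{q\times n}$ is a known, nonrandom calibration matrix of rank $q$. Put $m=n/q$. The main example is \emph{group calibration}, in which the rows of $A$ are the indicators of $q$ disjoint groups of size $m$. The selection functions $y\mapsto\Pb(R_{ij}=1\mid y_{ij}=y)$ are unknown and may all be different.

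Let $H=A\trans(AA\trans)^{-1}A$ and $h_i=H_{ii}$. The matrix $HY$ can be computed from $B$. Our methods rest on the identity
\begin{equation}\label{identity}
y_{ij}-\frac{(H\epsilon)_{ij}}{h_i}=\mu_{ij}-\frac1{h_i}\sum_{l\ne i}H_{il}\epsilon_{lj}.
\end{equation}
The right side does not involve the random variables of cell $(i,j)$. If cells are independent, it has mean $\mu_{ij}$ and is independent of $R_{ij}$, whatever the selection function. Thus a biased observation becomes an unbiased one, with a variance of order $m$.

Two difficulties remain. The corrected observations are strongly dependent, and $H\epsilon=HY-HM_\star$ is unknown. Algorithm~\ref{alg1} estimates $HM_\star$ with the operator $\mathcal T_\tau$, which replaces each singular value $\sigma$ by $\max(\sigma-\tau,0)$.

\begin{algorithm}[ht]
\caption{Calibration for a fixed population}\label{alg1}
\KwIn{$R$, $R\circ Y$, $A$, $B$; tuning parameters $\tau_1,\tau_2$.}
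Compute $\wh\Theta=\mathcal T_{\tau_1}(HY)$.\\
For each observed cell, compute $\wt y_{ij}=y_{ij}-(HY-\wh\Theta)_{ij}/h_i$.\\
Compute $\wh M\in\argmin_{\norm{M}_\infty\le1}\frac12\norm{R\circ(M-\wt Y)}_F^2+\tau_2\norm{M}_\star$.\\
\KwOut{$\wh M$}
\end{algorithm}

With few groups, the error in $\wh\Theta$ is too large once it is multiplied by $1/h_i$. Algorithm~\ref{alg2}, which is for group calibration, avoids this problem. It predicts the totals of a group only in the directions that affect the final regression. Below, $y_i$, $R_i$, $\mu_i$ and $b_g$ are rows of $Y$, $R$, $M_\star$ and $B$. For a set $\cG_l$ of groups, $B_l$ consists of the corresponding rows of $B$. Both minimizations in the algorithm are convex.

\begin{algorithm}[ht]
\caption{Calibration for a stratified population}\label{alg2}
\KwIn{$R$, $R\circ Y$, $B$, the $q\ge6$ groups; rank bound $r\le D$.}
Split the groups uniformly at random into three folds whose sizes differ by at most one. Perform the next steps for each of the three cyclic labelings $(\cG_0,\cG_1,\cG_2)$.\\
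Let $\mathcal S\subset\Rb^D$ be spanned by $r$ leading right singular vectors of $B_2$.\\
For $i\in g\in\cG_0$, let $Q_i$ be the orthogonal projection onto $\{R_i\circ x:x\in\mathcal S\}$. Define $\norm{x}_g^2=\avg_{i\in g}\norm{Q_ix}^2$.\\
For $g\in\cG_0$, compute $\wh w_g=\argmin_w\Phi_g(b_g-B_1\trans w)+n\norm{w}^2$, where
$\Phi_g(x)=8m\log\avg_{g'\in\cG_0\setminus\{g\}}\exp\{\norm{x}_{g'}^2/(8m)\}$.\\
For $i\in g\in\cG_0$, put $\wt y_i=y_i-b_g+B_1\trans\wh w_g$. Let $\wh x_i$ minimize $\norm{R_i\circ(\wt y_i-x)}$ over $x\in\mathcal S$ with $\norm{x}\le\sqrt D$. Clip the entries of $\wh x_i$ to $[-1,1]$ to obtain $\wh\mu_i$.\\
\KwOut{The matrix $\wh M$ with rows $\wh\mu_i$}
\end{algorithm}

\section{Theoretical Guarantee}
We use the following assumptions. Unless stated otherwise, the positive constants $c,C$ depend only on the constant $K\ge1$ below.

\begin{assumption}\label{A1}
The pairs $(y_{ij},R_{ij})$ are independent across cells, and $|y_{ij}|\le1$.
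\end{assumption}
\begin{assumption}\label{A2}
The probabilities $\pi_{ij}=\Pb(R_{ij}=1)$ satisfy $p\le\pi_{ij}\le Kp$.
\end{assumption}
\begin{assumption}\label{A3}
$\rank(M_\star)\le r$, where $1\le r\le D$.
\end{assumption}
\begin{assumption}\label{A4}
$1/(Km)\le h_i\le K/m$ for all $i$, and $pm\ge\log N$.
\end{assumption}
\begin{assumption}\label{A5}
The matrix $A$ is a group calibration. Call the list of the laws of the $D$ pairs $(y_{ij},R_{ij})$ the \emph{type} of row $i$. The types are drawn independently, from distributions that depend only on the group. There is a nonrandom subspace $\mathcal V\subset\Rb^D$ of dimension at most $r$ that contains every $\mu_i$ almost surely.
\end{assumption}

Assumption~\ref{A1} leaves the dependence between $y_{ij}$ and $R_{ij}$ free. Assumption~\ref{A2} concerns only marginal response rates, so some values may never be reported. The first part of Assumption~\ref{A4} always holds for group calibration, and it also allows overlapping margins and continuous covariates. Its second part asks for logarithmically many respondents per total. Assumption~\ref{A5} describes stratified sampling from a superpopulation, with unrestricted differences between strata. When it is imposed, $M_\star$ and Assumptions~\ref{A1}--\ref{A3} are understood conditionally on the types.

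The risk is $\mathcal R(\wh M)=(nD)^{-1}\E\norm{\wh M-M_\star}_F^2$. The expectation includes the types and folds when these are random.

\begin{theorem}\label{T1}
Suppose that Assumptions~\ref{A1}--\ref{A4} hold. There are constants $c_1,c_2$, depending only on $K$, such that Algorithm~\ref{alg1} with $\tau_1=c_1\sqrt{q+D}$ and $\tau_2=c_2(\sqrt{pmn}+pm\sqrt D)$ satisfies
\[
\mathcal R(\wh M)\le C\left(\frac{rm}{pD}+\frac{rm}{q}\right).
\]
\end{theorem}

Under stratified sampling, the second term loses its factor $m$.

\begin{theorem}\label{T2}
Suppose that Assumptions~\ref{A1}--\ref{A5} hold and $q\ge6$. Then Algorithm~\ref{alg2} satisfies
\[
\mathcal R(\wh M)\le C\left(\frac{r^2m}{pD}+\frac rq\right).
\]
\end{theorem}

The next theorem bounds the risk of every estimator, efficient or not.

\begin{theorem}\label{T3}
There are absolute constants $c,m_0>0$ with the following property. Consider group calibration with even $m\ge m_0$, and let $p\le1/4$, $K=2$ and $2\le r\le D$. The suprema below are over models with $y_{ij}\in\{0,1\}$.
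\begin{enumerate}
\item[(i)] Under Assumptions~\ref{A1}--\ref{A3},
\[
\inf_{\wh M}\sup\mathcal R(\wh M)\ge c\min\left\{1,\frac{rm}{pD}+\frac{rm}q\right\}.
\]
\item[(ii)] Under Assumptions~\ref{A1}--\ref{A3} and \ref{A5},
\[
\inf_{\wh M}\sup\mathcal R(\wh M)\ge c\min\left\{1,\frac{rm}{pD}+\frac rq\right\}.
\]
\item[(iii)] If the estimator receives $AM_\star$ in place of $AY$, then $\inf_{\wh M}\sup\mathcal R(\wh M)\ge c$ in both settings.
\end{enumerate}
\end{theorem}

The risk of either algorithm is always at most $4$. Hence Theorem~\ref{T1} is minimax optimal for group calibration, jointly in $n,D,q,p$ and $r$, with no logarithmic gap. Theorem~\ref{T2} is optimal for every fixed $r$, and its first term is within a factor $r$ of optimal in general.

The term $rm/(pD)$ is $m$ times the cost of estimating the row factors under ignorable missingness. The term $rm/q$ arises from populations in which a factor is exactly balanced within groups and so leaves no trace in the expected totals. Random sampling does not produce such balance, which explains Theorem~\ref{T2}. Part (iii) shows that a noiseless constraint, of the kind used in \cite{WZMW}, does not correct unrestricted selection.

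We next consider the mixed-data model of \cite{AK,WZMW}. Each column belongs to one of finitely many natural exponential families. In a column of family $s$, the entry $y_{ij}$ has density $\exp\{yz_{ij}-\psi_s(z_{ij})\}$ with respect to a base measure. The matrix $Z_\star=(z_{ij})$ satisfies $\norm{Z_\star}_\infty\le\alpha$. Each $\psi_s$ is finite on a neighborhood of $[-\alpha,\alpha]$, and $\psi_s''\ge L_\alpha>0$ on $[-\alpha,\alpha]$.

\begin{corollary}\label{C1}
In this model, drop the condition $|y_{ij}|\le1$, and impose the rank and subspace conditions on $Z_\star$ in place of $M_\star$. Then the two algorithms yield estimators $\wh Z$ for which $(nD)^{-1}\E\norm{\wh Z-Z_\star}_F^2$ obeys the bounds of Theorems~\ref{T1} and \ref{T2}, respectively, multiplied by $C'(\log N)^{2r+2}$. Here $C'$ depends on $r$, $\alpha$ and the families.
\end{corollary}

Theorem~\ref{T3} also holds for the logistic model with $\alpha=\log3$; see the end of Appendix~\ref{SD}. For fixed rank, the corollary is therefore optimal in that model up to logarithmic factors.

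\section{Examples}
We first make the toy example explicit. Take one group and identically distributed binary columns. User 1 likes a quarter of the movies. She rates a liked movie with probability $2p$ and a disliked one with probability $2p/3$. User 2 likes three quarters of the movies and has the two response probabilities reversed. Both users rate a fraction $p$ of the movies, and half of their ratings are likes, so their records have the same law. However, with $b_j$ the total of column $j$, independence gives
\[
\E(b_j\mid R_{ij}=1)-\E b_j=\E(y_{ij}\mid R_{ij}=1)-\mu_{ij}.
\]
The left side is estimable, and it equals $1/4$ for user 1 and $-1/4$ for user 2.

Next take $n\asymp D$ with $r$ and $p$ fixed, in the setting of Theorem~\ref{T3}, and let $pm\ge\log N$. The theorems give the following table.
\begin{center}
\begin{tabular}{lll}
\toprule
Calibration information & Minimax risk & Consistency\\
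\midrule
None, or noiseless totals & $1$ & never\\
Realized totals, fixed population & $\min(1,n/q^2)$ & iff $q/\sqrt n\to\infty$\\
Realized totals, stratified population & $1/q$ & iff $q\to\infty$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}
Realized totals make a low-rank matrix estimable under arbitrary cellwise selection, and we have determined the cost of doing so. The method needs totals for every column, computed on the same units as the incomplete table. It also relies on independence of the cells given the low-rank structure. The sharp dependence on a growing rank remains open in Theorem~\ref{T2} and Corollary~\ref{C1}. The numerical performance of the algorithms has not been studied here.

\appendix
\numberwithin{equation}{section}
\section*{Appendix}
The proofs are arranged as follows.
\begin{itemize}
\item Section~\ref{SA} states the standard inequalities that we use.
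\item Sections~\ref{SB}, \ref{SC} and \ref{SD} prove Theorems~\ref{T1}, \ref{T2} and \ref{T3}.
\item Section~\ref{SE} proves Corollary~\ref{C1}.
\item Section~\ref{SF} contains the lemmas.
\end{itemize}

\section{PRELIMINARY}\label{SA}
\emph{Convex concentration} \cite[Theorem 6.10]{BLM}. Let $\phi$ be a convex $\ell$-Lipschitz function of independent variables, each confined to an interval of length $2$. Then $\Pb(\phi>\E\phi+\ell t)\le e^{-t^2/8}$. Consequently, for $J$ nonnegative such functions and $k\ge1$,
\begin{equation}\label{tal}
\Big\lVert\max_{a\le J}\phi_a\Big\rVert_{L^k}\le\max_{a\le J}\E\phi_a+C\ell\sqrt{k+\log J}.
\end{equation}
The unit sphere of $\Rb^d$ has a $1/2$-net of size at most $5^d$, and $\norm{X}\le2\max\norm{Xx}$ over such a net.

\emph{Independent entries} \cite[Corollary 3.12 and Remark 3.13]{BvH}. Let $X\in\Rb^{n\times D}$ have independent centered entries bounded by $b$. If every row sum and column sum of their variances is at most $\sigma^2$, then
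\begin{equation}\label{bvh}
\E\norm{X}\le C(\sigma+b\sqrt{\log N}).
\end{equation}

\emph{Matrix Chernoff bound} \cite[Theorem 1.1]{Tropp}. Let $X_i$ be independent positive semidefinite $n\times n$ matrices with $\norm{X_i}\le b$ and $\norm{\sum_i\E X_i}\le v$. Then
\begin{equation}\label{chernoff}
\Pb\Big(\Big\lVert\sum_iX_i\Big\rVert>e^2v\Big)\le ne^{-e^2v/b}.
\end{equation}

\emph{Quadratic forms}. Suppose that $\E e^{\langle x,\xi\rangle}\le e^{m\norm{x}^2/2}$ for all $x$, and let $0\preceq\Sigma\preceq I$. With an independent standard Gaussian vector $\gamma$,
\begin{equation}\label{mgf}
\E e^{\xi\trans\Sigma\xi/(4m)}=\E e^{\gamma\trans\Sigma^{1/2}\xi/\sqrt{2m}}\le\det(I-\Sigma/2)^{-1/2}\le e^{\tr\Sigma/2}.
\end{equation}

\emph{Assouad's lemma} \cite[Chapter 2]{Tsy}. Let $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is jointly convex, subadditive over products, at most $\chi^2(P\|P')$, and not increased by processing the data. Suppose that independent uniform signs control disjoint sets $\mathcal C_a$ of cells, and that flipping sign $a$ changes each mean in $\mathcal C_a$ by $\pm2\delta$. If every single flip changes the law of the data by $d_H\le1/2$, then every estimator satisfies
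\begin{equation}\label{assouad}
\E\norm{\wh M-M_\star}_F^2\ge\frac{\delta^2}2\sum_a|\mathcal C_a|.
\end{equation}
The laws may be mixtures over nuisance parameters.

\section{PROOF OF THEOREM 1}\label{SB}
\begin{proof}
The normalized loss is at most $4$, so we may assume that $m\le pD$. Then
\begin{equation}\label{regime}
1\le\log N\le pm\le m\le pD\le D.
\end{equation}
Put $\Lambda=\mathrm{diag}(1/h_i)$ and $G=I-\Lambda H$. Defining $\wt y_{ij}$ by the same formula on all cells, we have
\[
\wt Y=M_\star+G\epsilon+V,\qquad V=\Lambda(\wh\Theta-HM_\star).
\]

We first bound $R\circ V$. For a unit vector $x$, the function $\norm{H\epsilon x}$ is convex and $1$-Lipschitz in $\epsilon$, and its mean is at most $\sqrt q$. A net and convex concentration give $\norm{H\epsilon}\le\tau_1/2$ with probability at least $1-N^{-2}$, if $c_1$ is large. The matrix $\wh\Theta$ minimizes $\frac12\norm{X-HY}_F^2+\tau_1\norm{X}_\star$. Lemma~\ref{basic}, with all entries observed and no perturbation, therefore yields
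\[
\norm{\wh\Theta-HM_\star}_F^2\le144\,r\tau_1^2.
\]
For each $j$, apply \eqref{chernoff} to the matrices $R_{ij}H_{\cdot i}H_{\cdot i}\trans$, with $b=K/m$ and $v=Kp$. Since $pm\ge\log N$, with probability at least $1-N^{-2}$ we have $\sum_iR_{ij}x_i^2\le e^2Kp\norm{x}^2$ for all $j$ and all $x$ in the range of $H$. The columns of $\wh\Theta-HM_\star$ lie in that range. Hence
\begin{equation}\label{Vbound}
\norm{R\circ V}_F^2\le Cpm^2r(q+D).
\end{equation}

Let $\Delta=\wh M-M_\star$, so that $\norm{\Delta}_\infty\le2$. For large $c_2$, Lemmas~\ref{noise} and \ref{rsc} show that, with probability at least $1-2N^{-2}$,
\[
\norm{R\circ(G\epsilon)}\le\tau_2/2,\qquad
p\norm{\Delta}_F^2\le\norm{R\circ\Delta}_F^2+\tau_2(\norm{\Delta}_\star+1).
\]
Here we used $\tau_2\ge c_2\sqrt{pN}$. Lemma~\ref{basic} now gives
\[
p\norm{\Delta}_F^2\le4\norm{R\circ V}_F^2+12\tau_2\sqrt r\norm{\Delta}_F+\tau_2.
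\]
Solving this inequality and using \eqref{Vbound}, we find
\[
\frac{\norm{\Delta}_F^2}{nD}\le\frac{C}{nD}\left\{\frac{r\tau_2^2}{p^2}+m^2r(q+D)\right\}\le C\left(\frac{rm}{pD}+\frac{rm}q\right).
\]
The exceptional events add at most $16N^{-2}\le Crm/q$ to the risk.
\end{proof}

\section{PROOF OF THEOREM 2}\label{SC}
\begin{proof}
We may assume that $r\le q$. Fix one of the three labelings, and let $g$ be a uniformly chosen member of $\cG_0$. It suffices to bound $D^{-1}\E\avg_{i\in g}\norm{\wh\mu_i-\mu_i}^2$.

Write $B=\bar B+\Xi$, where $\bar B=AM_\star$ has rows $\bar b_g\in\mathcal V$ and $\Xi=A\epsilon$ has rows $\xi_g$. Given the types and folds, Hoeffding's lemma shows that $\xi_g$ satisfies the hypothesis of \eqref{mgf}. So does $\Xi_l\trans w$ for any fixed unit vector $w$. The matrix $\avg_{i\in g}Q_i$ of the form $\norm{\cdot}_g^2$ has norm at most $1$ and trace at most $r$.

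\emph{Step 1: one group is a combination of the others.}
For $l=1,2$, consider the matrix with rows $\bar b_{g'}$, $g'\in\cG_l\cup\{g\}$. Let $P$ be the projection onto its column space, and put $\ell_l=P_{gg}$. Given the types and the set $\cG_l\cup\{g\}$, the index $g$ is uniform in this set. Since $\tr P\le r$, we get $\E\ell_l\le3r/q$.

We have $\bar b_g=\sum_{g'}P_{gg'}\bar b_{g'}$ and $\sum_{g'\ne g}P_{gg'}^2=\ell_l(1-\ell_l)$. Thus, on the event $\ell_l\le1/2$, there is a vector $w^{(l)}$ with
\begin{equation}\label{rep}
\bar b_g=\bar B_l\trans w^{(l)},\qquad\norm{w^{(l)}}^2=\frac{\ell_l}{1-\ell_l}\le2\ell_l.
\end{equation}
This event fails with probability at most $6r/q$.

\emph{Step 2: the subspace $\mathcal S$ approximates the rows.}
Let $Q$ be the projection onto $\mathcal S$. Since $\rank(\bar B_2)\le r$,
\[
\norm{\bar B_2(I-Q)}\le\sigma_{r+1}(B_2)+\norm{\Xi_2}\le2\norm{\Xi_2}.
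\]
A net and \eqref{mgf} with $\Sigma=I$ give $\E\norm{\Xi_2}^2\le Cm(q+D)$, conditionally on the types and folds. By \eqref{rep},
\[
\E\min\{\norm{(I-Q)\bar b_g}^2,mD\}\le Cm(q+D)r/q.
\]
Given $g$, the folds and $Q$, the vectors $(I-Q)\mu_i$, $i\in g$, are independent and identically distributed, with squared norms at most $D$. Lemma~\ref{sums} implies
\begin{equation}\label{approx}
\E\avg_{i\in g}\norm{(I-Q)\mu_i}^2\le Cr(1+D/q).
\end{equation}

\emph{Step 3: the fitted weights are accurate in the norm of their own group.}
Given the types and folds, the forms $\norm{\cdot}_{g'}$, $g'\in\cG_0$, are independent of $\Xi_1$. By \eqref{mgf}, a net and a union bound, with probability at least $1-1/q$,
\begin{equation}\label{unif}
\norm{\Xi_1\trans w}_{g'}^2\le Cn\norm{w}^2\qquad\text{for all $w$ and all $g'\in\cG_0$}.
\end{equation}
Put
\[
U_g=\log\avg_{g'\in\cG_0\setminus\{g\}}\exp\{\norm{\xi_g}_{g'}^2/(4m)\}\ge0.
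\]
For $g'\ne g$, the form $\norm{\cdot}_{g'}$ is conditionally independent of $\xi_g$. Hence $\E U_g\le r/2$, by \eqref{mgf} and Jensen's inequality.

For every group in $\cG_0$, define
\[
e_g=\bar b_g-\bar B_1\trans\wh w_g\in\mathcal V,\qquad
I_g=\{g'\in\cG_0\setminus\{g\}:2r\norm{e_g}_{g'}^2\ge\norm{e_g}_g^2\},\qquad k_g=|I_g|.
\]
Let $\mathcal E$ be the event that $\ell_1\le1/2$, $k_g\ge1$ and \eqref{unif} holds. Lemma~\ref{depth}, applied to the forms restricted to $\mathcal V$, gives
\begin{equation}\label{good}
\Pb(\mathcal E^c)\le Cr/q,\qquad\E\{1_{\mathcal E}\log(q/k_g)\}\le Cr.
\end{equation}

Work on $\mathcal E$, and put $v_g=b_g-B_1\trans\wh w_g$. The residual at $w^{(1)}$ is $\xi_g-\Xi_1\trans w^{(1)}$. Its squared $g'$-norm is at most $2\norm{\xi_g}_{g'}^2+Cn\ell_1$. Comparing $\wh w_g$ with $w^{(1)}$ gives
\begin{equation}\label{obj}
\Phi_g(v_g)+n\norm{\wh w_g}^2\le8mU_g+Cn\ell_1,
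\end{equation}
and both terms on the left are nonnegative. Jensen's inequality gives
\[
\avg_{g'\in I_g}\norm{v_g}_{g'}^2\le\Phi_g(v_g)+8m\log\frac q{k_g},\qquad
\avg_{g'\in I_g}\norm{\xi_g}_{g'}^2\le4mU_g+4m\log\frac q{k_g}.
\]
Now $e_g=v_g-\xi_g+\Xi_1\trans\wh w_g$, and $\norm{e_g}_g^2\le2r\avg_{g'\in I_g}\norm{e_g}_{g'}^2$. Using \eqref{unif} and \eqref{obj}, we obtain
\begin{equation}\label{own}
\norm{e_g}_g^2+\norm{\Xi_1\trans\wh w_g}_g^2\le Cr\{mU_g+n\ell_1+m\log(q/k_g)\}.
\end{equation}

The error of the corrected row is
\[
\zeta_i=\wt y_i-\mu_i=-(\xi_g-\epsilon_i)+\Xi_1\trans\wh w_g-e_g.
\]
The vector $\xi_g-\epsilon_i$ is the sum of the noises of the other rows of $g$. Given the types and folds, it is independent of $Q_i$, so $\E\norm{Q_i(\xi_g-\epsilon_i)}^2\le mr$. Together with \eqref{good}, \eqref{own} and $n\E\ell_1\le3mr$, this proves
\begin{equation}\label{zeta}
\E\Big\{1_{\mathcal E}\avg_{i\in g}\norm{Q_i\zeta_i}^2\Big\}\le Cmr^2.
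\end{equation}

\emph{Step 4: the final regression.}
The vector $R_i\circ\wh x_i$ is the projection of $Q_i\wt y_i$ onto the convex set $\{R_i\circ x:x\in\mathcal S,\norm{x}\le\sqrt D\}$. This set contains $R_i\circ Q\mu_i$, and projections are nonexpansive. Therefore
\begin{equation}\label{insample}
\norm{R_i\circ(\wh\mu_i-\mu_i)}\le\norm{R_i\circ(\wh x_i-\mu_i)}\le\norm{Q_i\zeta_i}+2\norm{R_i\circ(I-Q)\mu_i}.
\end{equation}
Condition on the types, the folds and $Q$. Since $1-e^{-t}\ge t/2$ on $[0,1]$, every fixed $f\in[-2,2]^D$ satisfies
\[
\E\exp\{(p\norm{f}^2-2\norm{R_i\circ f}^2)/8\}\le1.
\]
Take a $1$-net, of size at most $(3\sqrt D)^r$, of the ball of radius $\sqrt D$ in $\mathcal S$. Let $F_i$ be the positive part of the maximum of $p\norm{f}^2-2\norm{R_i\circ f}^2$ over $f=\mathrm{clip}(x)-\mu_i$, with $x$ in the net. Then $\E F_i\le Cr\log N\le Crm$. Approximating $\wh x_i$ by a point of the net gives
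\[
p\norm{\wh\mu_i-\mu_i}^2\le8\norm{R_i\circ(\wh\mu_i-\mu_i)}^2+2F_i+10.
\]
Also, $\E\norm{R_i\circ(I-Q)\mu_i}^2\le Kp\,\E\norm{(I-Q)\mu_i}^2$. We use these bounds with \eqref{approx}, \eqref{zeta} and \eqref{insample} on $\mathcal E$, and we bound the normalized loss by $4$ on $\mathcal E^c$. The result is
\[
\frac1D\E\avg_{i\in g}\norm{\wh\mu_i-\mu_i}^2\le C\left(\frac{r^2m}{pD}+\frac rD+\frac rq\right).
\]
The middle term is at most the first.
\end{proof}

\section{PROOF OF THEOREM 3}\label{SD}
\begin{proof}
We give three constructions. Revealing extra information to the estimator can only decrease the optimal risk.

The first two constructions use the following law for a cell with mean $\mu$, where $|\mu-1/2|\le\delta\le1/8$. The cell responds with probability $p$. A respondent is a fair coin. A nonrespondent is Bernoulli with mean $1/2+(\mu-1/2)/(1-p)\in[1/3,2/3]$. Thus the law of $(R,R\circ Y)$ does not depend on $M_\star$.

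\emph{The term $rm/(pD)$.}
Divide the columns into $r$ blocks of size at most $2D/r$. For $j$ in block $a$, put $\mu_{ij}=1/2+\delta\omega_{ia}$, with independent uniform signs $\omega_{ia}$. This is a model satisfying Assumption~\ref{A5}. It is also a prior on the models of part (i).

Pair the rows within each group, and reveal $\omega_{ia}+\omega_{i'a}$ for every pair $\{i,i'\}$ and block $a$. Wherever this sum is zero, one uniform sign remains unknown. In expectation, these signs control half of all cells.

Flip one such sign, consider an affected column, and condition on $(R,R\circ Y)$. If both rows of the pair respond, or neither does, the law of the group total is unchanged. Otherwise, which has probability at most $2p$, one nonrespondent changes its mean by at most $3\delta$. In that case the number of nonrespondents is $k\sim1+\mathrm{Bin}(m-2,1-p)$, and $\E(1/k)\le C/m$. By Lemma~\ref{swap}, the flip changes the law of all the data by
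\[
d_H^2\le C\,\frac Dr\,\frac{p\delta^2}m.
\]
Take $\delta^2=c\min\{1,rm/(pD)\}$ and apply \eqref{assouad}. This gives the first term in (i) and (ii).

The revealed sums determine $AM_\star$. If $AY$ is withheld, a flip does not change the law of the data at all. Taking $\delta=1/8$ then proves (iii).

\emph{The term $r/q$.}
In $\min(r-1,q)$ of the groups, put $\mu_{ij}=1/2+\delta s_i\omega_{gj}$. Elsewhere put $\mu_{ij}=1/2$. The $s_i$ are independent uniform signs, which we include in the data. For each fixed sign array $\omega$, Assumption~\ref{A5} holds, with $\mathcal V$ spanned by the constant vector and the vectors $\omega_{g\cdot}$.

Let $k_\pm$ count the nonrespondents with $s_i=\pm1$ in group $g$ and column $j$. Up to a relabeling of the summands, flipping $\omega_{gj}$ changes $|k_+-k_-|$ of their means. Lemma~\ref{swap} and the triangle inequality give
\[
d_H^2\le C\delta^2\,\E\frac{(k_+-k_-)^2}{\max(1,k_++k_-)}\le C\delta^2,
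\]
because the $s_i$ are independent of $R$. A small constant $\delta$ in \eqref{assouad} gives the bound $c\min(1,r/q)$. This completes (ii).

\emph{The term $rm/q$.}
Now fix signs $s_i$ that split each group into two equal halves. Let $L=\min(q,\lfloor c_3m\rfloor)$, where $c_3$ is a small constant and $m_0\ge1/c_3$. Form $\min(r-1,\lfloor q/L\rfloor)$ disjoint blocks of $L$ groups. In block $a$, put $\mu_{ij}=1/2+s_i\omega_{aj}/4$. The other cells are fair coins that respond independently with probability $p$. The mean matrix has rank at most $r$, and the blocks cover a fraction at least $c\min(1,rm/q)$ of the cells.

We put a prior on the selection functions. Let $\rho$ be the density proportional to $(x-1/2)^2(1-x)^2$ on $[1/2,1]$. For each half-group in a block and each column, draw $\lambda_0/p$ and $\lambda_1/p$ independently from $\rho$, and set
\[
\Pb(R_{ij}=1\mid y_{ij}=1)=\frac{\lambda_1}{\mu_{ij}},\qquad
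\Pb(R_{ij}=1\mid y_{ij}=0)=\frac{\lambda_0}{1-\mu_{ij}}.
\]
These numbers are at most $4p\le1$, and $\pi_{ij}=\lambda_0+\lambda_1\in[p,2p]$.

Fix one group in a block and one column. Let $T_\pm$ count the ones in the two halves, so that the published total is $T=T_++T_-$. Let $X$ consist of the four counts of observed ones and observed zeros in the two halves. By exchangeability, the observed pattern is uniformly distributed given $(X,T)$, whatever the sign $\omega_{aj}$. So $(X,T)$ is sufficient. The law of $X$ is the same under both signs, because a cell is an observed one or an observed zero with probabilities $\lambda_1$ and $\lambda_0$. The law of $T$ is also the same, by symmetry.

It remains to show that $X$ and $T$ are almost independent. Given $(T_+,T_-)$, the four counts are independent mixed binomials of the kind in Lemma~\ref{mixed}, with $T_\pm$ and $m/2-T_\pm$ trials. Let $(T'_+,T'_-)$ be an independent copy. By Chebyshev's inequality, all the numbers of trials are at least $m/16$, except with probability $C/m$. Write $\mathcal L$ for a law. Data processing, convexity and Lemma~\ref{mixed} give, under either sign,
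\begin{align*}
d_H^2\{\mathcal L(X,T),\mathcal L(X)\otimes\mathcal L(T)\}
&\le\E\,d_H^2\{\mathcal L(X\mid T_+,T_-),\mathcal L(X\mid T'_+,T'_-)\}\\
&\le\frac Cm+\frac C{m^2}\sum_\pm\E(T_\pm-T'_\pm)^2\le\frac Cm.
\end{align*}
The product law is common to the two signs. By the triangle inequality, their laws for $(X,T)$ differ by $d_H^2\le C/m$. A flip affects $L$ independent groups, so its total effect is $d_H^2\le CL/m\le1/4$ for small $c_3$. Now \eqref{assouad}, with $\delta=1/4$, completes (i).
\end{proof}

In each construction the means take values in $\{1/2,1/2\pm\delta\}$ with $\delta\le1/4$. The logit matrix is therefore a multiple of $M_\star-\frac12\mathbf 1\mathbf 1\trans$, with multiplier at least $4$. It satisfies the same rank and subspace conditions and is bounded by $\log3$. Hence the lower bounds also hold for estimating $Z_\star$ in the logistic model.

\section{PROOF OF COROLLARY 1}\label{SE}
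\begin{proof}
Here constants may also depend on $r$, $\alpha$ and the families. Each $\psi_s'$ is analytic in a complex neighborhood of $[-\alpha,\alpha]$, so its Chebyshev expansion converges geometrically. Choose polynomials $\phi_s$ of degree $L\le C\log N$ that approximate $\psi_s'$ within $N^{-5}$ on this interval. Put $\mu'_{ij}=\phi_s(z_{ij})$, where $s$ is the family of column $j$.

Write $z_{ij}=\langle u_i,v_j\rangle$, with nonrandom $v_j\in\Rb^r$. Expanding in monomials of $u_i$ shows that the rows of $M'=(\mu'_{ij})$ lie in a nonrandom subspace of dimension at most
\[
r'=\min\left\{D,\binom{r+L}{r}\right\}\le C(\log N)^r.
\]

The entries have uniformly exponential tails. Choose $b=C\log N\ge\max|\mu_{ij}|+2$ such that $\Pb(|y_{ij}|>b)\le N^{-5}$ and $\E(|y_{ij}|-b)_+\le N^{-5}$. Clip $y_{ij}$ to $[-b,b]$. Then, independently and with probability at most $2N^{-5}$, replace it by $b$ or $-b$, so that the resulting $y'_{ij}$ has mean exactly $\mu'_{ij}$.

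The pair $(Y'/b,R)$ satisfies the assumptions of the relevant theorem with rank $r'$, and $\Pb(Y'\ne Y)\le N^{-3}$. Run the algorithm on $Y/b$. Multiply its output by $b$, clip each entry to $\psi_s'([-\alpha,\alpha])$, and apply $(\psi_s')^{-1}$, which is $1/L_\alpha$-Lipschitz. On the event $Y'=Y$, the output equals the one obtained from $Y'$. On the complement, the normalized loss is at most $4\alpha^2$. The claim follows from $b^2(r')^2\le C(\log N)^{2r+2}$.
\end{proof}

\section{AUXILIARY LEMMAS}\label{SF}
Lemmas~\ref{basic} and \ref{rsc} follow standard arguments from \cite{NW,Klopp}.

\begin{lemma}\label{basic}
Let $\rank(X_\star)\le r$, and let $\wh X$ minimize $\frac12\norm{R\circ(X-X_\star-W-V)}_F^2+\tau\norm{X}_\star$ over a set containing $X_\star$. If $\norm{R\circ W}\le\tau/2$, then $\Delta=\wh X-X_\star$ satisfies
\[
\tfrac14\norm{R\circ\Delta}_F^2+\tfrac\tau2\norm{\Delta}_\star\le\norm{R\circ V}_F^2+3\tau\sqrt r\norm{\Delta}_F.
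\]
\end{lemma}
\begin{proof}
Comparison with $X_\star$ gives
\[
\tfrac12\norm{R\circ\Delta}_F^2\le\tfrac\tau2\norm{\Delta}_\star+\norm{R\circ V}_F^2+\tfrac14\norm{R\circ\Delta}_F^2+\tau(\norm{X_\star}_\star-\norm{\wh X}_\star).
\]
Let $\Delta_2$ be $\Delta$ projected, on both sides, off the singular subspaces of $X_\star$. Then $\Delta_1=\Delta-\Delta_2$ has rank at most $2r$, and $\norm{X_\star+\Delta_2}_\star=\norm{X_\star}_\star+\norm{\Delta_2}_\star$. Therefore
\[
\norm{X_\star}_\star-\norm{\wh X}_\star\le\norm{\Delta_1}_\star-\norm{\Delta_2}_\star\le2\sqrt{2r}\norm{\Delta}_F-\norm{\Delta}_\star.\qedhere
\]
\end{proof}

\begin{lemma}\label{noise}
Under Assumptions~\ref{A1}, \ref{A2}, \ref{A4} and \eqref{regime}, with probability at least $1-N^{-2}$,
\[
\norm{R\circ(G\epsilon)}\le C(\sqrt{pmn}+pm\sqrt D).
\]
\end{lemma}
\begin{proof}
The matrix $G=I-\Lambda H$ has zero diagonal and $\norm{G}\le Cm$. Its squared row norms are at most $\sum_lH_{il}^2/h_i^2=1/h_i\le Km$.

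For a set $J$ of rows, let $G_J$ retain the entries $(i,l)$ with $i\in J$ and $l\notin J$. It obeys the same norm bounds. Because the diagonal is zero, $G=4\avg_JG_J$, where the average is over all subsets. Put $k=\lceil\log N\rceil$. By the inequalities of Minkowski and Markov, it suffices to bound $\norm{R\circ W}$ in $L^k$ for $W=G_J\epsilon$ and fixed $J$.

The matrix $W$ is supported on the rows in $J$ and depends only on the rows outside $J$. It is therefore independent of all the indicators that multiply it. Let $\Pi=(\pi_{ij})$, and split
\[
R\circ W=\Pi\circ W+(R-\Pi)\circ W.
\]

The columns of $W$ are independent and centered, and $\E W_{ij}^2\le Km$. For a unit vector $x$, the function $\norm{(\Pi\circ W)x}$ thus has mean at most $Cp\sqrt{mn}$. It is convex and $Cpm$-Lipschitz in $\epsilon$. A net of size $5^D$ and \eqref{tal} bound the $L^k$ norm of $\norm{\Pi\circ W}$ by $C(p\sqrt{mn}+pm\sqrt D)$.

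Given $W$, inequalities \eqref{bvh} and \eqref{tal} bound the $L^k$ norm of $\norm{(R-\Pi)\circ W}$ by
\[
C\sqrt p\,\Big(\max_i\norm{W_{i\cdot}}+\max_j\norm{W_{\cdot j}}\Big)+C\norm{W}_\infty\sqrt{\log N}.
\]
A row norm, a column norm and an absolute entry of $W$ have means at most $C\sqrt{mD}$, $C\sqrt{mn}$ and $C\sqrt m$, respectively. Their Lipschitz constants in $\epsilon$ are at most $C\sqrt m$, $Cm$ and $C\sqrt m$. By \eqref{tal}, the last display has $L^k$ norm at most
\[
C\big(\sqrt{pmD}+\sqrt{pmn}+m\sqrt{p\log N}+\sqrt m\log N\big).
\]
By \eqref{regime}, each term other than $\sqrt{pmn}$ is at most $pm\sqrt D$.
\end{proof}

\begin{lemma}\label{rsc}
Under Assumptions~\ref{A1}, \ref{A2} and \ref{A4}, with probability at least $1-N^{-2}$, every $\Delta$ with $\norm{\Delta}_\infty\le2$ satisfies
\[
p\norm{\Delta}_F^2\le\norm{R\circ\Delta}_F^2+C\sqrt{pN}\,(\norm{\Delta}_\star+1).
\]
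\end{lemma}
\begin{proof}
Let $Z_t$ be the supremum of $\sum_{ij}(\pi_{ij}-R_{ij})\Delta_{ij}^2$ over $\norm{\Delta}_\infty\le2$ and $\norm{\Delta}_\star\le t$. Let $S$ be a matrix of independent uniform signs. Symmetrization, the contraction principle \cite[Chapter 11]{BLM} and \eqref{bvh} give
\[
\E Z_t\le Ct\,\E\norm{S\circ R}\le Ct\sqrt{pN}.
\]
The function $Z_t$ is convex and $2t$-Lipschitz in $R$, and $pN\ge\log N$. Hence $Z_t\le Ct\sqrt{pN}$ with probability at least $1-N^{-4}$. Since $\norm{\Delta}_\star\le N^2$, a union bound over the powers of two in $[1,2N^2]$ finishes the proof.
\end{proof}

\begin{lemma}\label{depth}
Let $\norm{\cdot}_g^2$, $g\in\cG$, be positive semidefinite quadratic forms on a space of dimension at most $r$, with $|\cG|\le q$. For arbitrary vectors $e_g$, put $I_g=\{g'\ne g:2r\norm{e_g}_{g'}^2\ge\norm{e_g}_g^2\}$ and $k_g=|I_g|$. Then
\[
\#\{g:k_g=0\}\le2r,\qquad\sum_{g:k_g\ge1}\log(q/k_g)\le q\log(6er).
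\]
\end{lemma}
\begin{proof}
Join $g$ and $g'$ by an edge if $g'\in I_g$ or $g\in I_{g'}$. We claim that this graph has no independent set $\mathcal K$ of size $2r$. Otherwise, let $\Sigma_g$ be the matrices of the forms, and put $\Sigma=\sum_{g\in\mathcal K}\Sigma_g$. Every $g\in\mathcal K$ satisfies $e_g\trans\Sigma_ge_g>\frac12e_g\trans\Sigma e_g$. Hence $\tr(\Sigma^+\Sigma_g)>1/2$, where $\Sigma^+$ is the pseudoinverse. Summing over $\mathcal K$ gives $\rank(\Sigma)>r$, a contradiction.

The subgraph on $\{g:k_g\le k\}$ has average degree at most $2k$. By Tur\'an's theorem, it has an independent set containing at least a fraction $1/(2k+1)$ of its vertices. Thus $\#\{g:k_g\le k\}\le2r(2k+1)$. The case $k=0$ is the first assertion. It also follows that the $t$-th smallest positive $k_g$ is at least $t/(6r)$. Finally, $\sum_{t\le q}\log(6rq/t)\le q\log(6er)$.
\end{proof}

\begin{lemma}\label{sums}
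Let $x_1,\dots,x_m$ be independent and identically distributed vectors with $\norm{x_i}^2\le D$, and put $T=\norm{\sum_ix_i}^2$. Then $m\E\norm{x_1}^2\le64\,\E\min(T,mD)$.
\end{lemma}
\begin{proof}
Let $s=\E T$. Then $m\E\norm{x_1}^2\le\min(s,mD)$. The norm of the centered sum has fourth moment at most $3s^2+4Ds$, and the mean of the sum has squared norm at most $s$. Hence $\E T^2\le32s(s+D)$. Put $L=16(s+D)$. The inequality $\min(t,L)\ge t-t^2/(4L)$ gives $\E\min(T,L)\ge s/2$. Therefore
\[
\E\min(T,mD)\ge\min(1,mD/L)\,s/2\ge\min(s,mD)/64.\qedhere
\]
\end{proof}

\begin{lemma}\label{swap}
Consider a sum of $k\ge1$ independent Bernoulli variables with means in $[1/3,2/3]$. Changing one mean by $\eta$, within this interval, changes the law of the sum by $d_H^2\le C\eta^2/k$.
\end{lemma}
\begin{proof}
Each unchanged variable is a mixture that puts weight $2/3$ on a fair coin. Condition on which of them are fair and on the values of the rest. The number of fair coins is $\kappa\sim\mathrm{Bin}(k-1,2/3)$. With respect to $\mathrm{Bin}(\kappa+1,1/2)$, the law of $\mathrm{Bin}(\kappa,1/2)+\mathrm{Ber}(1/2+a)$ has density
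\[
1+2a\left(\frac{2t}{\kappa+1}-1\right)\ge\frac23.
\]
The expression in parentheses has second moment $1/(\kappa+1)$. So the conditional squared distance is at most $C\eta^2/(\kappa+1)$. Now use convexity and $\E\{1/(\kappa+1)\}\le3/(2k)$.
\end{proof}

\begin{lemma}\label{mixed}
Let $\varrho$ be any rescaling, supported in $[0,1]$, of the density $\rho$ of Section~\ref{SD}. Let $f_k=\int\mathrm{Bin}(k,\theta)\varrho(\theta)\,d\theta$. Then, for $k,k'\ge1$,
\[
d_H(f_k,f_{k'})\le C\,\frac{|k-k'|}{\min(k,k')}.
\]
\end{lemma}
\begin{proof}
The binomial mass function $\beta_k(x;\theta)$ satisfies $\beta_k-\beta_{k-1}=(\theta/k)\,\partial_\theta\beta_k$. Integration by parts gives
\[
f_k(x)-f_{k-1}(x)=-\frac1k\int\beta_k(x;\theta)\,\{\theta\varrho(\theta)\}'\,d\theta.
\]
By the Cauchy--Schwarz inequality,
\[
d_H^2(f_{k-1},f_k)\le\chi^2(f_{k-1}\|f_k)\le\frac1{k^2}\int\frac{[\{\theta\varrho(\theta)\}']^2}{\varrho(\theta)}\,d\theta.
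\]
The integral is finite and is unchanged by rescaling. The triangle inequality completes the proof.
\end{proof}

\end{document}
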